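\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lema}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Rm}{R_{\mathrm{maj}}}
\newcommand{\Rp}{R_{\mathrm{poll}}}
\DeclareMathOperator{\sgn}{sgn}

\title[Query complexity of broadcasting]
{Broadcasting on Preferential Attachment Trees: Query Complexity and Optimality of Polling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A colour is broadcast from the root of an affine preferential attachment tree with $n$ vertices, each edge flipping it with probability $q\in(0,1/2)$. The root is hidden, and an adaptive algorithm may make $n^\rho$ sample, neighbour and pair queries in order to guess its colour. We determine the limit of the smallest possible error probability for all $\rho$ except at most two explicit critical values. The limit takes at most three values. Below the first critical exponent no algorithm beats a coin toss. Between the two exponents, a range which is nonempty for small $q$, a poll that ignores all edges is optimal. Above the second exponent one attains the strictly smaller error of the best estimator that sees the whole tree. When the degrees of old vertices grow at least like $\sqrt n$, as in the plane-oriented recursive tree, the optimal poll is the majority vote. In this case the limiting error of the majority rule is exactly the optimal error throughout the intermediate range.
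\end{abstract}

\maketitle

\section{Introduction}

A colour placed at the root of a tree is copied from parents to children, and every copy is wrong with probability $q$. Suppose that the tree has grown at random and that its labels have been erased. An observer who wants to recover the root colour can ignore the edges and let the vertices vote. Alternatively, the observer can use the shape of the tree to locate the oldest vertices and rely on their colours. The second method is more accurate, but the first can be carried out on a small sample. In this paper we find out, for preferential attachment trees, what accuracy can be achieved with a given amount of access to the tree, and which method achieves it.

We work with the unified recursive trees of Kardas, Shneer and Wachtel \cite{KSW}, in the range of parameters where attachment is preferential.

\begin{defn}[Tree and broadcasting process]
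Let $\alpha>0$, $\beta>-1$ and $q\in(0,1/2)$. The tree $T_n$ has vertex set $[n]=\{1,\dots,n\}$ and root $1$. Given $T_n$, the vertex $n+1$ picks $v\in[n]$ as its parent $p_{n+1}$ with probability proportional to the \emph{attachment weight}
\[
\alpha\deg_n^+(v)+\beta\mathbf 1_{\{v\ne1\}}+1,
\]
where $\deg_n^+(v)$ is the number of children of $v$. The root colour $B_1$ is uniform on $\{-1,1\}$, and $B_k=B_{p_k}Z_k$ for $k\ge2$. The signs $Z_k$ equal $-1$ with probability $q$ and are independent of each other, of $B_1$ and of the tree.
\end{defn}

These assumptions on $\alpha,\beta,q$ are in force throughout. Our access model is the usual one for sublinear graph algorithms, see \cite{KKR}.

\begin{defn}[Query algorithm]
The vertices of $T_n$ receive uniformly random names, and the neighbours of each vertex are listed in uniformly random order. An algorithm knows $n,\alpha,\beta,q$ and may be randomised and adaptive. It can make three kinds of queries:
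\begin{itemize}
\item a \emph{sample query} returns a uniformly chosen vertex;
\item a \emph{neighbour query} returns a specified entry in the list of a visited vertex;
\item a \emph{pair query} tells whether two visited vertices are adjacent.
\end{itemize}
A vertex is \emph{visited} once it has been returned, and the algorithm then knows its name, degree and colour. We write $R_\rho(n,q)$ for the infimum of $\PP(\widehat B\ne B_1)$ over the outputs $\widehat B$ of algorithms making at most $n^\rho$ queries.
\end{defn}

We compare $R_\rho(n,q)$ with three benchmarks. The first is the error $R^*(n,q)$ of the best estimator that sees the entire unlabelled coloured tree. The second is the limiting error $\Rm(q)$ of the majority rule, which returns the sign of $\Delta_1(n):=\sum_{v\le n}B_v$ and breaks ties at random. For the third we need the exponents
\[
\chi:=\frac{\alpha}{\alpha+\beta+1},\qquad a:=1-2q(1-\chi).
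\]
Old vertices have degrees of order $n^\chi$. If $a>1/2$, then $n^{-a}\Delta_1(n)$ converges in probability to a random variable $\Delta_\infty$, see \cite{KSW}. The best guess based on this limit has error
\[
\Rp(q):=\tfrac12\Big(1-\EE\big|\EE[B_1\mid\Delta_\infty]\big|\Big).
\]

Root colour reconstruction on recursive trees was initiated by Addario-Berry, Devroye, Lugosi and Velona \cite{ADLV}. They analysed the majority rule and the colour of the centroid on uniform and linear preferential attachment trees. They also described the optimal estimator on uniform trees and remarked that it seems difficult to analyse. Althaus, Hartung and Steiner \cite{AHS} studied the majority rule on a wider class of trees, and \cite{KSW} proved $\Rm(q)\le C_{\alpha,\beta}\,q$ for all unified recursive trees. These papers do not consider the cost of an estimator. In particular, they leave open whether anything as cheap as a vote can be more accurate.

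Our main result answers this in terms of the two exponents
\[
\lambda:=2(1-a)=4q(1-\chi),\qquad \mu:=\min\{\chi,1-\chi\}.
\]

\begin{theo}\label{thm:main}
Let $\alpha>0$, $\beta>-1$ and $q\in(0,1/2)$. Then $R^*(q):=\lim_nR^*(n,q)$ exists and is smaller than $1/2$, and
\[
\lim_{n\to\infty}R_\rho(n,q)=
\begin{cases}
1/2, & 0<\rho<\min\{\lambda,\mu\},\\
\Rp(q), & \lambda<\rho<\mu,\\
R^*(q), & \rho>\mu.
\end{cases}
\]
In the second case the limit is attained by algorithms that use only the sum of the colours in a uniform sample. Moreover, whenever $a>1/2$,
\begin{equation}\label{eq:strict}
R^*(q)<\Rp(q)<\tfrac12\qquad\text{and}\qquad \Rp(q)\le\Rm(q).
\end{equation}
\end{theo}

The intermediate range is nonempty exactly when $q<\frac14\min\{1,\alpha/(\beta+1)\}$, and in that case $a>3/4$. The edges of the tree are thus worthless up to about $n^\mu$ queries, while slightly more queries are as good as the whole tree.

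The exponents have the following heuristic meaning. The colour of vertex $k$ has correlation about $k^{a-1}$ with $B_1$, so it carries an amount $k^{-\lambda}$ of information. Reaching a vertex as old as $k$ costs about $(n/k)^\mu$ queries. The information per query is therefore largest at $k=n$ or at $k=1$, and nothing is gained in between.

For $\chi\ge1/2$ we can identify the optimal poll.

\begin{coro}\label{cor:main}
If, in addition, $\alpha\ge\beta+1$, then $\Rp(q)=\Rm(q)$. Hence, for $q<1/4$ and $4q(1-\chi)<\rho<1-\chi$, the majority of $\lfloor n^\rho\rfloor$ sampled colours has limiting error $\Rm(q)$, and no algorithm with $n^\rho$ queries has a smaller one.
\end{coro}

For example, on the plane-oriented recursive tree ($\alpha=1$, $\beta=0$) with $q<1/4$, the optimal limiting error is
\[
\tfrac12\ \text{ for }\rho<2q,\qquad
\Rm(q)\ \text{ for }2q<\rho<\tfrac12,\qquad
R^*(q)\ \text{ for }\rho>\tfrac12 .
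\]
We do not treat the critical values of $\rho$ or the trees with $\alpha\le0$. We also do not know whether $\Rp=\Rm$ when $\alpha<\beta+1$.

The closest algorithmic work concerns uncoloured graphs. Brautbar and Kearns \cite{BK} search for vertices of high degree by sampling and crawling. Borgs, Brautbar, Chayes, Khanna and Lucier \cite{BBCKL} and Frieze and Pegden \cite{FP} reach the first vertex of a preferential attachment graph in polylogarithmically many steps. As is pointed out in \cite{FP}, this presupposes that the neighbours of highest degree can be found in constant time. Our two search procedures in Section~\ref{sec:hubs} are adapted from \cite{BK} and \cite{BBCKL}. Lemmas~\ref{lem:reach} and~\ref{lem:search} show that, when each list entry has to be paid for, the number of queries needed to reach the root of our trees is $n^{\mu+o(1)}$.

Most of our work goes into the lower bounds, which have to cover all adaptive strategies. Section~\ref{sec:reach} bounds how far back in time an algorithm can get. Section~\ref{sec:null} shows that below both exponents the colours it sees cannot be told apart from colours invented on the spot. Section~\ref{sec:tail} shows that the late vertices know nothing about $B_1$ beyond $\Delta_\infty$.

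\section{Weighted representation and martingales}\label{sec:rep}

Put $b:=\beta+1$, $\sigma:=\alpha+b$ and $\gamma:=1-2q$, and note that $\chi<a<1$. Let $\mathcal F_k$ be generated by the labelled coloured tree $T_k$, and let $\PP_\pm$ denote the law given $B_1=\pm1$. The total attachment weight of $T_k$ is $\Sigma_k:=1+(k-1)\sigma$. Let $S(k)$ be the sum of the attachment weights in $T_k$, each multiplied by the colour of its vertex.

We use the following facts from \cite[Sections 2--5]{KSW}. The sequence
\[
M(k):=c_kS(k),\qquad c_k:=\prod_{j<k}\Big(1+\frac{a\sigma}{\Sigma_j}\Big)^{-1},
\]
is a martingale with $M(1)=B_1$. If $a>1/2$, then $k^ac_k$ has a positive limit, $M(k)\to M(\infty)$ almost surely and in $L^2$, and
\[
c_n\Delta_1(n)\to\frac{\gamma}{a\sigma}M(\infty)\quad\text{in probability}.
\]
Thus $\Delta_\infty$ is a positive constant times $M(\infty)$. Since $|M(k+1)-M(k)|\le2\sigma c_{k+1}$, we also have
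\begin{equation}\label{eq:remainder}
\EE\big(M(\infty)-M(k)\big)^2\le Ck^{1-2a}.
\end{equation}

\begin{lema}\label{lem:atom}
If $a>1/2$, then $\PP(M(\infty)=0)=0$, $\Rp(q)<1/2$ and
\[
\Rp(q)\le\PP(B_1M(\infty)<0)=\Rm(q).
\]
\end{lema}

\begin{proof}
The conditional variance of $M(k+1)-M(k)$ is at least $4q(1-q)b^2c_{k+1}^2$. Together with Burkholder's inequality this gives
\[
\EE[M(\infty)^4\mid\mathcal F_k]\le C\,\EE[M(\infty)^2\mid\mathcal F_k]^2 ,
\]
and the right-hand side is positive. By the Cauchy--Schwarz inequality, $\PP(M(\infty)\ne0\mid\mathcal F_k)\ge1/C$ for all $k$. L\'evy's zero-one law excludes an atom at zero, and the formula for $\Rm(q)$ follows. The sign of $M(\infty)$ is one possible guess based on $\Delta_\infty$, so $\Rp(q)\le\Rm(q)$. Finally, $\EE[B_1M(\infty)]=1$ shows that $\EE[B_1\mid\Delta_\infty]$ is not identically zero.
\end{proof}

Our second tool is the P\'olya urn representation of preferential attachment \cite{BBCS}, in the form given by S\'enizergues \cite[Theorem 1]{Sen}. Let $\psi_k$, $k\ge2$, be independent, with
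\[
\psi_k\sim\mathrm{Beta}(b/\alpha,N_k),\qquad N_k:=(\Sigma_k-b)/\alpha>1 .
\]
Set $\psi_1=W_1=1$, $W_k:=W_{k-1}/(1-\psi_k)$ and $w_k:=\psi_kW_k$, so that $W_k=w_1+\dots+w_k$. Then the trees can be constructed in such a way that, given the \emph{weights} $(w_k)$, the parents are independent and
\begin{equation}\label{eq:wrt}
\PP(p_k=v\mid w)=\frac{w_v}{W_{k-1}},\qquad v<k.
\end{equation}
We write $w(A):=\sum_{v\in A}w_v$ and define
\[
m_k:=\frac1{W_k}\sum_{v\le k}w_vB_v,\qquad \Pi_k:=\prod_{j=2}^k(1-2q\psi_j).
\]
Given the weights and the earlier colours, $B_k$ has mean $\gamma m_{k-1}$. Moreover, $m_k=(1-\psi_k)m_{k-1}+\psi_kB_k$, which can be written as
\begin{equation}\label{eq:m-rec}
\frac{m_k}{\Pi_k}-\frac{m_{k-1}}{\Pi_{k-1}}=\frac{\psi_k}{\Pi_k}\,(B_k-\gamma m_{k-1}).
\end{equation}
Hence $m_k/\Pi_k$ is a martingale. The numbers $h_k:=\EE_+[B_k\mid w]\in(0,1]$ satisfy $h_1=1$ and
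\begin{equation}\label{eq:harmonic}
h_k=\gamma\Pi_{k-1}=\gamma\,\EE[h_{p_k}\mid w],\qquad k\ge2.
\end{equation}

\begin{lema}\label{lem:weights}
Almost surely the weights are distinct, $k^{\chi-1}W_k$ and $k^{1-a}\Pi_k$ have positive finite limits, and $\sup_{k\ge2}k\psi_k/\log k<\infty$.
\end{lema}

\begin{proof}
Given $\psi_2,\dots,\psi_{k-1}$, the law of $w_k$ is continuous. We have $\EE\psi_k=(1-\chi)/k+O(k^{-2})$ and $\EE\psi_k^2=O(k^{-2})$. So $\sum(\psi_k-(1-\chi)/k)$ and $\sum\psi_k^2$ converge almost surely, which gives the two limits. The variables $k\psi_k$ have uniformly exponential tails, and the Borel--Cantelli lemma gives the last claim.
\end{proof}

We often \emph{fix the weights}, which means that we condition on a sequence with these properties. Constants may then depend on the sequence. Limits of probabilities obtained in this way carry over to the original model by dominated convergence. We write $x\lesssim y$ if $x\le C(\log n)^Cy$ for a constant $C$, and ``whp'' for ``with probability tending to one as $n\to\infty$''. For $k\le n$,
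\[
w_k\lesssim k^{-\chi},\qquad 1/W_k\lesssim k^{\chi-1},\qquad h_k\lesssim k^{a-1},\qquad \psi_k/\Pi_k\lesssim k^{-a}.
\]

With the weights fixed, call a law of $T_n$ \emph{comparable} if the parents are independent and their probabilities differ from \eqref{eq:wrt} by a factor between $q/(1-q)$ and $(1-q)/q$. The law \eqref{eq:wrt} itself is comparable. So is the law of the tree given all the colours, because then the parents are still independent and $\PP(p_k=v)$ is proportional to $w_v(1+\gamma B_vB_k)$.

Given $\delta>0$, call a vertex $v$ \emph{light} if $w_v<n^{-\delta}v^{-\chi}$.

\begin{lema}\label{lem:regular}
Fix the weights and $\delta>0$. There are constants $C$ and $\ell$ such that the following hold whp, uniformly over comparable laws.
\begin{enumerate}
\item[(R1)] For all $v,r\le n$, the vertex $v$ has at most $C(w_vr^\chi+\log n)$ children in $[r,2r]$.
\item[(R2)] For all $v\le n$ we have $\deg v\ge w_vn^\chi/(C\log n)$.
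\item[(R3)] No path consists of more than $\ell$ light vertices.
\end{enumerate}
\end{lema}

\begin{proof}
The number of children of $v$ in $[r,2r]$ is a sum of independent indicators with mean $O(w_vr^\chi)$. For $v\le n/2$, the number of children in $(n/2,n]$ has mean at least a constant times $w_vn^\chi$. Chernoff's bounds give (R1), and they give (R2) when $w_vn^\chi$ exceeds a large multiple of $\log n$. For the other vertices, which include all $v>n/2$, use $\deg v\ge1$.

The parent of any given vertex is light with probability $O(n^{-\delta})$. Hence the probability that the $j$ nearest ancestors of some vertex are all light is $O(n^{1-j\delta})$. Every path consists of at most two ancestral segments, so (R3) follows on taking $j>1/\delta$.
\end{proof}

Summing (R1) over dyadic ranges and using (R2), we obtain $\deg v\lesssim(n/v)^\chi$ and, for $0<s\le\chi$,
\begin{equation}\label{eq:children}
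\sum_{u:\,p_u=v}u^{-s}\lesssim v^{-s}+w_vn^{\chi-s}\lesssim v^{-s}+n^{-s}\deg v.
\end{equation}
For $s=\chi$ the first bound shows that the sum is $\lesssim v^{-\chi}$.

\section{How far an algorithm can reach}\label{sec:reach}

For the lower bounds we replace neighbour queries by \emph{draws}. A draw at a visited vertex returns an independent uniformly chosen neighbour. A new entry of a list can be simulated by drawing until a neighbour appears that has not yet been entered in this list. By the coupon collector bound, producing $j$ entries of one list takes more than $4j\log n$ draws with probability at most $jn^{-4}$. A union bound over the lists and over $j$ shows that whp the simulation increases the number of queries by a factor of at most $4\log n$. This is absorbed by an arbitrarily small increase of $\rho$. From now on, an \emph{exploration} is an algorithm that makes at most $n^\rho$ samples and draws.

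Let $V$ be the current set of visited vertices and $\partial V$ the set of all their children. The \emph{record} consists of the labels of the vertices returned so far, together with the set of children of each of them. It determines the degrees in $V$ and the answers to all pair queries, so these can be given for free. Under a comparable law, conditionally on the record, the parents of the vertices in $\partial V$ are known. The remaining parents are independent and conditioned to lie outside $V$.

Fix $s$ with $\rho<s\le\mu$ and set
\[
\Phi:=\sum_{v\in V}v^{-s},\qquad \eta:=n^{-(s-\rho)/2},\qquad \delta:=(s-\rho)/8.
\]
We \emph{halt} the exploration as soon as $\Phi>\eta$ or the record shows a violation of (R1)--(R3). As long as it has not been halted, $1\notin V$. Since $s\le\chi$ and $s\le1-\chi$, the bound \eqref{eq:children} and the line before it then give
\begin{equation}\label{eq:small}
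\sum_{v\in V}v^{\chi-1}\le\eta,\qquad
w(V\cup\partial V)\lesssim\sum_{v\in V\cup\partial V}v^{-\chi}\lesssim\eta,\qquad
|\partial V|\lesssim n^\chi\eta .
\end{equation}
In particular, the conditioning on avoiding $V$ is mild: for large $n$,
\begin{equation}\label{eq:mild}
\PP(p_k=u\mid\text{record})\le C\,\frac{w_u}{W_{k-1}},\qquad k\notin\partial V .
\end{equation}

\begin{lema}\label{lem:reach}
Fix the weights and let $\rho<s\le\mu$. Consider a comparable law and an exploration that may use the record and independent randomness. The value of $\Phi$ when the exploration ends or is halted satisfies $\EE\Phi\lesssim\eta^{3/2}$, uniformly in the law and the exploration. Consequently, whp the exploration is not halted and visits no vertex with label smaller than $\eta^{-1/s}$.
\end{lema}

\begin{proof}
A sample increases $\Phi$ in expectation by at most $n^{-1}\sum_{u\le n}u^{-s}\lesssim n^{-s}$. If the parent of $v\in V$ is unvisited, then \eqref{eq:mild} and $\chi+s\le1$ give
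\begin{equation}\label{eq:parent}
\EE[p_v^{-s}\mid\text{record}]\lesssim v^{\chi-1}\sum_{u<v}u^{-\chi-s}\lesssim v^{-s}.
\end{equation}

Call $v$ \emph{cheap} if $\deg v<n^{-2\delta}(n/v)^s$. By \eqref{eq:children} and \eqref{eq:parent}, a draw at a vertex $v$ that is not cheap increases $\Phi$ in expectation by
\[
\lesssim\frac{v^{-s}+n^{-s}\deg v}{\deg v}\lesssim n^{2\delta-s}.
\]
If $v$ is cheap, then all its children together contribute $\lesssim v^{-s}$ to $\Phi$. Also, at most one draw at $v$ returns a previously unvisited parent, and \eqref{eq:parent} bounds the expected increase in that case.

Give a vertex rank $0$ if it is first returned by a sample or by a draw at a vertex that is not cheap. Give it rank $j+1$ if it is first returned by a draw at a cheap vertex of rank $j$. Let $\Phi_j$ be the contribution of rank $j$ to $\Phi$. The bounds above show that
\[
\EE\Phi_0\lesssim n^{\rho+2\delta-s}=\eta^{3/2},\qquad \EE\Phi_{j+1}\lesssim\EE\Phi_j .
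\]
By (R2) and $s\le\chi$, cheap vertices are light when $n$ is large. A vertex of rank $j$ is reached along a path of $j$ cheap vertices, so by (R3) no rank exceeds the constant $\ell$. This proves the bound on $\EE\Phi$. The remaining claims follow from Markov's inequality and Lemma~\ref{lem:regular}.
\end{proof}

\section{Comparison with invented colours}\label{sec:null}

We now prove the first case of the theorem. A direct coupling would not suffice, since many of the observed colours may have been copied from the root without error. Instead we bound a likelihood ratio from below.

\begin{lema}\label{lem:null}
If $\rho<\min\{\lambda,\mu\}$, then the error probability of every exploration is $1/2+o(1)$, uniformly over explorations.
\end{lema}

\begin{proof}
Fix the weights, which are independent of $B_1$, and fix the internal randomness of the exploration. We use the notation of Section~\ref{sec:reach} with $s:=\min\{\lambda,\mu\}$. The \emph{transcript} consists of the record and the observed colours $x_v$, $v\in V$.

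Define a reference law $\PP_0$ as follows. The tree has law \eqref{eq:wrt}, but the colours are invented during the exploration. A new vertex returned by a sample gets an independent uniform sign. A new vertex returned by a draw at $v$ gets the colour $x_v$, flipped independently with probability $q$. Lemma~\ref{lem:reach} applies under $\PP_0$. We shall show that
\begin{equation}\label{eq:goal}
\PP_\pm(\omega)\ge(1-o(1))\,\PP_0(\omega)
\end{equation}
uniformly over a set of transcripts $\omega$ of $\PP_0$-probability $1-o(1)$. Then both $\PP_+$ and $\PP_-$ are within $o(1)$ of $\PP_0$ in total variation, and the lemma follows.

\smallskip
\emph{Step 1: collisions are unlikely.} A \emph{collision} occurs when a new vertex is adjacent to a visited vertex other than the one, if any, at which it was drawn. Before the first collision, the subgraph induced by $V$ is the forest of edges along which vertices were discovered. Each component contains exactly one vertex whose parent is unvisited. We call it the \emph{top} of the component.

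Under $\PP_0$ and before halting, the first collision can arise in three ways, which we bound using \eqref{eq:small} and \eqref{eq:mild}.
\begin{itemize}
\item A sample falls in $\partial V$. The total probability is $\lesssim n^{\rho+\chi-1}\eta\le\eta$.
\item A draw at a top $z$ returns its parent, and this parent lies in $\partial V$. Given that the parent is returned, the probability is $\lesssim\eta z^{\chi-1}$. The sum over $z$ is $\lesssim\eta^2$.
\item The new vertex $v$ is the parent of a top at which it was not drawn. Given $v$, the probability is $\lesssim v^{-\chi}\sum_{z\in V}z^{\chi-1}\le\eta v^{-s}$. The total is $\lesssim\eta\,\EE_0\Phi$.
\end{itemize}
So whp there is no collision.

\smallskip
\emph{Step 2: a linear statistic.} Let $Y$ be the sum of the following increments, up to halting or the first collision. A sample that returns a new vertex $v$ contributes $x_vh_v$. A draw that returns the parent $p$ of a top $z$ contributes $x_ph_p-x_zh_z$. If there is no collision, then
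\[
Y=\sum_{z\text{ top}}x_zh_z .
\]
Increments of the first kind are centred under $\PP_0$. By \eqref{eq:harmonic}, the conditional mean of an increment of the second kind has absolute value
\[
\big|\gamma\,\EE[h_{p_z}\mid p_z\notin V]-h_z\big|\le\frac{w(V)}{W_{z-1}}\lesssim\eta z^{\chi-1}.
\]
These means add up to $\lesssim\eta^2$. Every vertex appears in at most two increments, and $h_v^2\lesssim v^{-\lambda}\le v^{-s}$. So the martingale part of $Y$ has second moment $\lesssim\EE_0\Phi\lesssim\eta^{3/2}$. Thus $|Y|\le\eta^{1/2}$ whp.

\smallskip
\emph{Step 3: the likelihood ratio.} Fix a transcript $\omega$ with no halting, no collision and $|Y|\le\eta^{1/2}$. Its probability is the product of three factors: the probability that the vertices in $V$ have the recorded children, the probability of the outcomes of the samples and draws, and the conditional probability of the colours $(x_v)_{v\in V}$. Only the last factor differs between $\PP_0$ and $\PP_\pm$. Under $\PP_0$ it is a product of $1/2$ for every top and $(1+\gamma x_vx_{p_v})/2$ for every other $v\in V$.

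Under $\PP_\pm$, condition on the sets of children of the vertices in $V$, and generate the colours in the order of the labels. If $k\in\partial V$, then $B_k$ is a noisy copy of the colour of a known vertex. Otherwise $B_k$ has conditional mean $\gamma m'_{k-1}$, where $m'_{k-1}$ is the $w$-weighted mean colour of $[k-1]\setminus V$. Note that
\begin{equation}\label{eq:mprime}
|m'_{k-1}-m_{k-1}|\le 2w(V)/W_{k-1}\lesssim\eta k^{\chi-1}.
\end{equation}
Let $\widetilde\PP$ be the law obtained from this procedure by setting $B_v=x_v$ whenever a vertex $v\in V$ is reached. Then
\[
\Lambda:=\frac{\PP_\pm(\omega)}{\PP_0(\omega)}
=\widetilde\EE\prod_{z\text{ top}}\big(1+\gamma x_zm'_{z-1}\big).
\]
We apply Jensen's inequality and the bound $\log(1+t)\ge t-Ct^2$ for $|t|\le\gamma$. By \eqref{eq:small} and \eqref{eq:mprime}, replacing $m'$ by $m$ costs $\lesssim\eta^2$. Hence
\begin{equation}\label{eq:jensen}
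\log\Lambda\ge\sum_{z\text{ top}}\gamma x_z\widetilde\EE m_{z-1}
-C\sum_{z\text{ top}}\widetilde\EE m_{z-1}^2-o(1).
\end{equation}

\smallskip
\emph{Step 4: the two sums.} Put $d_k:=1$ for $k\in V\cup\partial V$, and $d_k:=w(V)/W_{k-1}$ for all other $k\ge2$. By \eqref{eq:small},
\begin{equation}\label{eq:dk}
\sum_{k=2}^nk^{-\chi}d_k\lesssim\eta .
\end{equation}
Under $\widetilde\PP$, the conditional mean of $B_k-\gamma m_{k-1}$ is at most $2d_k$ in absolute value. So the increment \eqref{eq:m-rec} has absolute value $\lesssim k^{-a}$, and its conditional mean has absolute value $\lesssim k^{-a}d_k$. Since $a>\chi$, these conditional means add up to $\lesssim\eta$. Therefore
\[
\widetilde\EE m_k^2\lesssim k^{2a-2}\sum_{j\le k}j^{-2a}\lesssim k^{-\lambda}+k^{-1}\le2k^{-s},
\]
and the second sum in \eqref{eq:jensen} is $\lesssim\eta$.

Let $e_k$ be the $\widetilde\PP$-expectation of the increment \eqref{eq:m-rec}. Then $\gamma\widetilde\EE m_{z-1}=h_z(\pm1+\sum_{2\le k<z}e_k)$, and the first sum in \eqref{eq:jensen} equals
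\[
Y\Big(\pm1+\sum_{k=2}^ne_k\Big)-\sum_{k=2}^ne_k\sum_{z\text{ top},\,z\le k}x_zh_z .
\]
The first term is $o(1)$. The innermost sum has absolute value
\[
\lesssim\sum_{z\in V,\,z\le k}z^{a-1}\le k^{a-\chi}\sum_{z\in V}z^{\chi-1}\le k^{a-\chi}\eta .
\]
By \eqref{eq:dk}, the second term is thus $\lesssim\eta^2$ in absolute value. We conclude that $\log\Lambda\ge-o(1)$, which is \eqref{eq:goal}.
\end{proof}

\section{Asymptotic properties of $m_k$}\label{sec:tail}

In this section the weights are random again, and $a>1/2$. Since the $\psi_k$ are independent, $(m_k)$ is a time-inhomogeneous Markov chain with $m_1=B_1$. Unlike $S(k)$, which for some parameters determines $B_1$ for arithmetic reasons, it retains only the information carried by its limit.

\begin{lema}\label{lem:beta}
The law of $(m_j)_{j\ge k}$ given $\mathcal F_k$ depends only on $S(k)$. Denoting it by $\mathcal L_k(S(k))$, we have, for $|x|,|y|\le\Sigma_k/2$,
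\begin{equation}\label{eq:overlap}
d_{\mathrm{TV}}\big(\mathcal L_k(x),\mathcal L_k(y)\big)^2\le1-e^{-C(x-y)^2/k}.
\end{equation}
Moreover, $c_k\Sigma_km_k\to M(\infty)$ in $L^2$.
\end{lema}

\begin{proof}
Consider the vertices after $k$ whose parent lies in $[k]$. There are infinitely many of them. In the original description of the tree their choices form a P\'olya urn with reinforcement $\alpha$. In the description \eqref{eq:wrt} the choices are independent with probabilities $w_v/W_k$. Hence, given $\mathcal F_k$, the vector $(w_v/W_k)_{v\le k}$ has the Dirichlet law whose parameters are the attachment weights divided by $\alpha$. It follows that
\[
\frac{1+m_k}2\sim\mathrm{Beta}\Big(\frac{\Sigma_k+S(k)}{2\alpha},\frac{\Sigma_k-S(k)}{2\alpha}\Big),
\]
interpreted as a point mass if one parameter is zero. Given $\mathcal F_k$ and $m_k$, the sequence continues as the Markov chain. This proves the first claim.

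The Hellinger affinity of $\mathrm{Beta}(u+d,v-d)$ and $\mathrm{Beta}(u-d,v+d)$ is
\[
A=\frac{\Gamma(u)\Gamma(v)}{\sqrt{\Gamma(u+d)\Gamma(u-d)\Gamma(v+d)\Gamma(v-d)}}.
\]
When all four parameters are of order $k$, the bound $(\log\Gamma)''(t)=O(1/t)$ gives $A\ge e^{-Cd^2/k}$. Now \eqref{eq:overlap} follows from $d_{\mathrm{TV}}^2\le1-A^2$.

Finally, given $\mathcal F_k$, the variable $m_k$ has mean $S(k)/\Sigma_k$ and variance $O(1/k)$. As $c_k^2\Sigma_k^2/k=O(k^{1-2a})$, the last claim follows.
\end{proof}

The next argument is in the spirit of the zero-two law for Markov chains \cite{Der}.

\begin{lema}\label{lem:tail}
Up to null sets, the tail $\sigma$-field of $(m_k)$ is generated by $M(\infty)$. Consequently,
\[
r_k:=\tfrac12\Big(1-\EE\big|\EE[B_1\mid m_k]\big|\Big)\to\Rp(q).
\]
\end{lema}

\begin{proof}
By Lemma~\ref{lem:beta}, $M(\infty)$ is tail measurable. Conversely, let $A$ be a tail event. The weights are limits of ratios of degrees, so they are measurable with respect to $\bigvee_k\mathcal F_k$. Thus $\PP(A\mid\mathcal F_k)\to\mathbf 1_A$ almost surely.

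Take two copies of the whole process which have the same $M(\infty)$ and are conditionally independent given it. Mark the second copy with a prime. By \eqref{eq:remainder}, $\EE(S(k)-S'(k))^2\le Ck$, and also $S(k)/k\to0$. Given $\varepsilon>0$, the bound \eqref{eq:overlap} therefore provides $c>0$ such that, for all large $k$,
\[
\PP\Big(\big|\PP(A\mid\mathcal F_k)-\PP(A'\mid\mathcal F_k')\big|\le1-c\Big)\ge1-\varepsilon .
\]
Letting $k\to\infty$ gives $\PP(\mathbf 1_A\neq\mathbf 1_{A'})\le\varepsilon$. So $\mathbf 1_A=\mathbf 1_{A'}$ almost surely, which forces $\PP(A\mid M(\infty))\in\{0,1\}$.

By the Markov property, $\EE[B_1\mid m_k]=\EE[B_1\mid m_k,m_{k+1},\dots]$. This reversed martingale converges in $L^1$ to $\EE[B_1\mid M(\infty)]$.
\end{proof}

\section{Hubs and the optimal estimator}\label{sec:hubs}

We first show that $n^{\mu+\varepsilon}$ queries are enough to reach the oldest vertices.

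\begin{lema}\label{lem:search}
If $\rho>\mu$, there is an algorithm with at most $n^\rho/2$ queries which, for every fixed $k$, visits all of $[k]$ whp.
\end{lema}

\begin{proof}
Fix the weights. Suppose first that $\rho>1-\chi$. Repeatedly sample a vertex and ask for a random entry of its list. A fixed vertex $v$ has whp at least a constant times $n^\chi$ children in $(n/2,n]$, and each of these has degree $\lesssim1$. So each trial returns $v$ with probability $\gtrsim n^{\chi-1}$, and $\lfloor n^\rho/4\rfloor$ trials suffice.

Suppose now that $\rho>\chi$. Sample one vertex $u_0$. Then repeatedly \emph{expand}, that is, read the whole list of, the vertex of highest degree among those visited but not yet expanded. Whp every expansion costs $\lesssim n^\chi$ queries. It is therefore enough to show that, for every $\delta>0$, whp all of $[k]$ is expanded within $\lesssim n^{2\delta/\chi}$ expansions.

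Let $u_0,u_1,\dots,u_H=1$ be the ancestral line of $u_0$. By \eqref{eq:wrt}, a given vertex $j>v$ descends from $v$ with probability $\psi_v$. Hence $\EE H\le\sum_{v\le n}\psi_v\lesssim1$, and $H\lesssim1$ whp. Each step of the line leads to a light vertex with probability $O(n^{-\delta})$, so whp none of $u_1,\dots,u_H$ is light.

Consider the period in which $u_{i-1}$ has been expanded but $u_i$ has not. Any vertex $j\neq u_i$ expanded in this period is a descendant of $u_i$, and
\[
(n/j)^\chi\gtrsim\deg j\ge\deg u_i\gtrsim n^{-\delta}(n/u_i)^\chi .
\]
Thus $j\le n^{2\delta/\chi}u_i$ for large $n$. Given the line, a vertex outside it descends from $u_i$ with probability at most $\sum_{l\le i}\psi_{u_l}\lesssim(H+1)/u_i$. The conditional expected number of such vertices $j$, summed over $i$, is therefore $\lesssim(H+1)^2n^{2\delta/\chi}$. By Markov's inequality, whp the root is expanded within the required time.

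Afterwards, as long as some vertex of $[k]$ is unexpanded, one such vertex is available for expansion. Every vertex expanded during this time has degree $\gtrsim n^\chi$, and hence label $\lesssim1$. This completes the proof.
\end{proof}

Let $v_1,v_2,\dots$ be the vertices of the infinite tree in decreasing order of weight. By \eqref{eq:wrt} and the law of large numbers, $n^{-\chi}\deg_nv\to\zeta w_v$ for every $v$, where $\zeta>0$ depends only on the weights. By (R1), whp $\deg_nv\le C(w_vn^\chi+\log^2n)$ for all $v$. Since $w_v\to0$, for each fixed $K$ the $K$ largest degrees in $T_n$ are whp those of $v_1,\dots,v_K$, in this order.

Let $\mathcal H_K$ be generated by the ratios $w_{v_i}/w_{v_1}$, the colours $B_{v_i}$ and the indicators that $v_i$ and $v_j$ are adjacent, for $i,j\le K$. Put $\mathcal H:=\bigvee_K\mathcal H_K$.

The law of the colouring does not depend on which vertex is the root. So the conditional mean of $B_1$ given the unlabelled coloured tree is
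\[
X_n:=\sum_{v\le n}\nu_n(v)B_v,
\]
where $\nu_n(v)$ is the posterior probability that $v$ is the root, given the uncoloured tree with random names. In particular, $R^*(n,q)=\frac12(1-\EE|X_n|)$; compare \cite[Proposition 2]{ADLV}.

\begin{lema}\label{lem:posterior}
There is a random probability vector $\nu$ on $\mathbb N$, depending only on the uncoloured infinite tree, such that $X_n\to X:=\sum_v\nu(v)B_v$ in $L^1$. The variable $X$ is $\mathcal H$-measurable.
\end{lema}

\begin{proof}
We count increasing labellings, as in \cite{SZ,BDL}. Let $t^v_u$ be the size of the subtree of $u$ when the tree is rooted at $v$. There are $n!/\prod_ut^v_u$ increasing labellings that start at $v$. Each has probability proportional to $G(\deg v)$, where
\[
G(d):=\frac{\prod_{j=0}^{d-1}(\alpha j+1)}{\prod_{j=0}^{d-2}(\alpha j+b)}\sim Cd^{1-\beta/\alpha}.
\]
Thus, if $v$ is the parent of $u$ and the subtree of $u$ in $T_n$ has $n_u$ vertices, then
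\begin{equation}\label{eq:odds}
\frac{\nu_n(u)}{\nu_n(v)}=\frac{G(\deg u)}{G(\deg v)}\cdot\frac{n_u}{n-n_u}.
\end{equation}
The first factor tends to $(w_u/w_v)^{1-\beta/\alpha}$.

For the second factor, let $I_j$ indicate that $j$ belongs to the subtree of $u$, and put $y_j:=\sum_{i\le j}w_iI_i/W_j$ for $j\ge u$. Given the weights, $y_j$ is a bounded martingale with some limit $y$, and $\EE[I_{j+1}\mid T_j,w]=y_j$. The differences $I_{j+1}-y_j$ are orthogonal. So for any finite sets $A$ that are determined by the weights and satisfy $|A|\to\infty$,
\[
\frac1{|A|}\sum_{j\in A}I_j\to y\quad\text{in probability}.
\]
Taking $A=[n]$ gives $n_u/n\to y$. The attachment weight of the subtree of $u$ evolves as a P\'olya urn with two positive initial masses, so $0<y<1$ almost surely. Taking $A=\{v_1,\dots,v_K\}$ shows that the limiting proportions on the two sides of any edge can be read off from the adjacency relation among $v_1,v_2,\dots$

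Multiplying \eqref{eq:odds} along paths, we find that each ratio $\nu_n(v_i)/\nu_n(v_j)$ converges in probability to a positive, finite, $\mathcal H$-measurable limit. The expected $\nu_n$-mass outside the $K$ vertices of highest degree equals the probability that the root is not among them. This tends to $\PP(1\notin\{v_1,\dots,v_K\})$, which vanishes as $K\to\infty$. Hence $\nu_n$ converges in probability in $\ell^1$ to a probability vector $\nu$, and every $\nu(v_i)$ is $\mathcal H$-measurable. The lemma follows.
\end{proof}

\section{Proof of the main result}

By Lemma~\ref{lem:posterior}, $R^*(n,q)\to R^*(q)=\frac12(1-\EE|X|)$. This limit is smaller than $1/2$, because
\[
\EE X^2=\EE\sum_{u,v}\nu(u)\nu(v)\gamma^{\operatorname{dist}(u,v)}>0 .
\]
The case $\rho<\min\{\lambda,\mu\}$ follows from Lemma~\ref{lem:null} and the reduction to explorations in Section~\ref{sec:reach}. Below we use that a random sign with conditional mean $F\in[-1,1]$, given the observations, has error $\frac12(1-\EE[B_1F])$.

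\smallskip
\emph{The case $\lambda<\rho<\mu$.} Let $\overline B$ be the mean of $\lfloor n^\rho\rfloor$ sampled colours. Given the coloured tree, $n^{1-a}\overline B$ has mean $n^{-a}\Delta_1(n)$ and variance $O(n^{\lambda-\rho})$. Hence
\begin{equation}\label{eq:poll}
n^{1-a}\overline B\to\Delta_\infty\quad\text{in probability}.
\end{equation}
For a continuous $F:\mathbb R\to[-1,1]$, the sign with mean $F(n^{1-a}\overline B)$ therefore has limiting error $\frac12(1-\EE[B_1F(\Delta_\infty)])$. The infimum over $F$ is $\Rp(q)$. Letting $F$ vary slowly with $n$ gives a poll with this limiting error.

For the lower bound, fix $k$ and consider any exploration. Apply Lemma~\ref{lem:reach} with $s=\mu$, conditionally on the weights and all the colours. It shows that whp no vertex of $[k]$ is visited. Until such a visit, the run is a function of independent randomness and of the coloured forest induced on $[n]\setminus[k]$. The roots of this forest are exactly the vertices with a parent in $[k]$.

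By \eqref{eq:wrt}, the uncoloured forest is generated from $(\psi_j)_{j>k}$. Given the forest, the weights and $B_1,\dots,B_k$, the colours of its roots are independent with mean $\gamma m_k$. So the coloured forest is conditionally independent of $B_1$ given $m_k$. Hence $\liminf_nR_\rho(n,q)\ge r_k$, and Lemma~\ref{lem:tail} finishes this case.

\smallskip
\emph{The case $\rho>\mu$.} Clearly $R_\rho(n,q)\ge R^*(n,q)$. Let $\varepsilon>0$. Since $X$ is $\mathcal H$-measurable, there are $K$ and a continuous function $F$ of the variables generating $\mathcal H_K$ such that $|F|\le1$ and $\EE[XF]\ge\EE|X|-\varepsilon$.

Run the algorithm of Lemma~\ref{lem:search} and select the $K$ visited vertices of highest degree. Whp these are $v_1,\dots,v_K$. Find their adjacencies with at most $K^2$ pair queries. Evaluate $F$ with ratios of degrees in place of ratios of weights, and call the result $F_n$. Then $F_n\to F$ in probability, so
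\[
\EE[B_1F_n]=\EE[X_nF_n]\to\EE[XF].
\]
Thus $\limsup_nR_\rho(n,q)\le R^*(q)+\varepsilon/2$.

\smallskip
\emph{Proof of \eqref{eq:strict}.} In view of Lemma~\ref{lem:atom}, it remains to show that $R^*(q)<\Rp(q)$. Let $f$ be a $\{-1,1\}$-valued optimal guess based on $\Delta_\infty$. For bounded continuous $F$ we have
\[
\EE[B_1F(n^{-a}\Delta_1(n))]=\EE[X_nF(n^{-a}\Delta_1(n))].
\]
Passing to the limit and approximating $f$, we obtain $\Rp(q)=\frac12(1-\EE[Xf(\Delta_\infty)])$. So $R^*(q)\le\Rp(q)$, and equality would imply
\begin{equation}\label{eq:contra}
f(\Delta_\infty)=\sgn X\quad\text{almost surely on }\{X\ne0\}.
\end{equation}

Choose $k$ such that $E:=\{\nu([k])>1/2\}$ has positive probability. By L\'evy's zero-one law, there are arbitrarily large $j$ and trees $t$ on $[j]$, of positive probability and with maximal degree $o(j)$, such that $\PP(E\mid T_j=t)\ge0.9$.

Colour $t$ as follows. Give $[k]$ the colour $+1$. Then colour the other vertices one at a time, leaving those of degree at most $4$ to the end. Each time choose the sign opposite to the current signed sum of attachment weights. Before the last group is reached, this sum is $o(j)$. The last group has at least $j/2-k$ vertices, with attachment weights in $[b,b+4\alpha]$. Hence the final sum satisfies $|S(j)|\le b+4\alpha$.

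Call this coloured tree $t^+$, and let $t^-$ be obtained from it by reversing all colours. Both have positive probability. The event $E$ depends only on the uncoloured tree, and on $E$ the sign of $X$ is the common colour of $[k]$. So \eqref{eq:contra} would give
\[
\PP(f(\Delta_\infty)=1\mid t^+)\ge0.9,\qquad \PP(f(\Delta_\infty)=1\mid t^-)\le0.1 .
\]
But by Lemma~\ref{lem:beta}, the laws of $\Delta_\infty$ given $t^+$ and given $t^-$ are at total variation distance $O(j^{-1/2})$. For large $j$ this is a contradiction, and the theorem is proved. \qed

\section{Optimality of the majority rule for $\alpha\ge\beta+1$}

We now prove Corollary~\ref{cor:main}. Here $\chi\ge1/2$, so $a>1/2$ for all $q<1/2$. We compare the chain $(m_k)$ with its mirror image. Mossel and Steel \cite{MS} proved a related optimality property of the majority rule on Yule trees. In our trees $S(k)$ can jump over zero, so the usual reflection principle does not apply to it. The transition kernel of $m_k$ provides a substitute.

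\begin{lema}\label{lem:reflect}
If $\alpha\ge\beta+1$, then $\PP_+(m_k\in A)\ge\PP_+(m_k\in-A)$ for every $k$ and every Borel set $A\subset(0,1]$.
\end{lema}

\begin{proof}
Put $\vartheta:=b/\alpha\le1$ and $N:=N_k>1$. From $m_{k-1}=x$ the chain moves to $x+\psi_k(1-x)$ with probability $(1+\gamma x)/2$, and to $x-\psi_k(1+x)$ otherwise. For $|x|<1$, its transition kernel $P(x,\cdot)$ has a density. Up to a factor that does not depend on $x$ or $y$, this density is
\[
p(x,y)=
\begin{cases}
(1+\gamma x)(y-x)^{\vartheta-1}(1-y)^{N-1}(1-x)^{1-\vartheta-N}, & y>x,\\
(1-\gamma x)(x-y)^{\vartheta-1}(1+y)^{N-1}(1+x)^{1-\vartheta-N}, & y<x.
\end{cases}
\]
For $x=1$ the first line is replaced by an atom at $1$.

Let $x,y>0$. Then
\[
p(x,-y)=(1-\gamma x)(x+y)^{\vartheta-1}(1-y)^{N-1}(1+x)^{1-\vartheta-N}.
\]
Since $\vartheta\le1$ and $N>1$, each factor here is at most the corresponding factor of $p(x,y)$, both for $y>x$ and for $y<x$. Hence $P(x,A)\ge P(x,-A)$ for all $x\in(0,1]$.

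Let $\pi$ be the law of $m_{k-1}$ under $\PP_+$. The symmetry $P(-x,A)=P(x,-A)$ gives
\[
\PP_+(m_k\in A)-\PP_+(m_k\in-A)
=\int_{(0,1]}\big(P(x,A)-P(x,-A)\big)\big(\pi(dx)-\pi(-dx)\big).
\]
The claim follows by induction, starting from $m_1=1$.
\end{proof}

By Lemma~\ref{lem:reflect}, the sign of $m_k$ is an optimal guess of $B_1$ based on $m_k$. Using Lemmas~\ref{lem:beta} and~\ref{lem:atom}, we get
\[
r_k=\PP_+(m_k<0)+\tfrac12\PP_+(m_k=0)\to\PP_+(M(\infty)<0)=\Rm(q).
\]
Lemma~\ref{lem:tail} now yields $\Rp(q)=\Rm(q)$. For $\rho>\lambda$, the convergence \eqref{eq:poll} and Lemma~\ref{lem:atom} show that the majority of the sample has limiting error $\Rm(q)$. Its optimality for $\rho<\mu=1-\chi$ follows from Theorem~\ref{thm:main}. \qed

\end{document}
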